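# A Kraft Inequality for Quantized Compressed Sensing with Unknown Sparsity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chou showed that $\Sigma\Delta$ quantization with a fixed alphabet and a non-convex decoder gives root-exponential accuracy for $k$-sparse signals, provided that the order of the scheme is tuned to $k$. Later schemes reach exponential accuracy, but they are also tuned to $k$. We determine what one quantizer can do for all sparsity levels at once. Consider Gaussian measurements in a sufficiently large ambient dimension, and arbitrary $R$-bit quantizers that do not see the measurement matrix. Worst-case errors $2^{-(\gamma_k-o(1))R}$, with $\gamma_1\ge\gamma_2\ge\cdots$, are simultaneously attainable if and only if $\gamma_1+2\sum_{k\ge2}\gamma_k\le1$. Hence no quantizer is within a constant factor of the best exponent for every $k$. Even for known $k$, the best exponent is $1/(2k-1)$, and not the $1/k$ of the entropy bound. For each $\beta>1$ we then construct a single time-invariant one-bit modulator whose error from $m$ measurements in dimension $N$ is at most a multiple of $(N/k)\exp(-c\lambda/\log^\beta\lambda)$, where $\lambda=m/k$. No quantizer with a fixed alphabet achieves this with $\beta=1$.**

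## I. Introduction

One attraction of compressed sensing is that the sensor does not need to know how sparse the signal is. The same measurements serve every sparsity level up to some limit. This paper asks whether that remains true once the measurements are quantized.

Let $\Sigma_k^N$ be the set of vectors in $\mathbb R^N$ with at most $k$ nonzero entries. Throughout, $\Phi$ is an $m\times N$ matrix with i.i.d. $\mathcal N(0,1)$ entries. An *$R$-bit quantizer*, $R\ge1$, is any Borel map $Q$ from $\mathbb R^m$ to a set of at most $2^R$ labels. It may depend on $m$ and $N$, but not on the draw of $\Phi$. This is the universality requirement of [15]. Without it, $Q$ could recover $x$ from $\Phi x$ and encode $x$ directly. We measure accuracy by

$$\Delta_k:=\sup\{\|x-x'\|_2:\ x,x'\in\Sigma_k^N,\ \|x\|_2,\|x'\|_2\le1,\ Q(\Phi x)=Q(\Phi x')\}.$$

Every decoder has worst-case error at least $\Delta_k/2$, even if it is told $k$. The non-convex decoder that returns a sparsest vector of the unit ball with the observed label has error at most $\Delta_k$ for all $k$. Logarithms are to base 2, and $C,c>0$ are absolute constants that may change from line to line.

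Güntürk et al. [10] showed that $\Sigma\Delta$ quantization of a fixed order $r$ gives error decaying polynomially in $m/k$. Chou [4] removed their support recovery stage by non-convex decoding, and obtained root-exponential accuracy by choosing $r$ as a function of $R/k$. Saab, Wang and Yılmaz [16] obtained root-exponential accuracy with a convex decoder. Exponential accuracy is available from periodic scalar quantizers [2], from distributed noise shaping [5], [12], and from re-encoding a $\Sigma\Delta$ bit stream [15]. Each of these exponential schemes has a parameter that is set according to the target sparsity or dimension. The adaptive scheme of [1] also uses $\Phi$. The only lower bound we know for general quantizers is the entropy bound, of order $(N/k)2^{-R/k}$ [3]. It treats each $k$ separately and leaves open whether the tuning is necessary.

We will show that it is. In Theorem II.2 we prove that every quantizer satisfies, in a suitable probabilistic sense,

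$$\sum_{k\le K}\log\frac1{\Delta_k}\le R+CK. \tag{1}$$

The sparsity levels thus share one budget, as codewords do in Kraft's inequality. Because the harmonic series diverges, accuracy $2^{-cR/k}$ for all $k$ is impossible. In Section III we show that not knowing the support doubles the terms of (1) with $k\ge2$. In Theorem IV.1 we show that the resulting inequality describes the attainable exponents exactly.

In Section V we return to noise shaping with a fixed alphabet. We replace the $r$-th order difference by one filter that depends on none of $k,m,N$. With the $l^0$ decoder of [4], it improves the tuned root-exponential accuracy to untuned, nearly exponential accuracy. Section VI discusses tractable decoding and the limits of our results.

## II. Quantization on Random Subspaces

Let $f$ be a Borel map from a Euclidean space to a finite set of labels. For a subspace $E$, let $\mu_E$ be the law of $\rho\omega$, where $\rho$ is uniform on $[1/2,1]$ and $\omega$ is independent and uniform on the unit sphere of $E$.

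Choose a uniformly random $j$-dimensional subspace $E$. Draw $X$ from $\mu_E$, and then draw $Y$ from $\mu_E$ conditioned on $f(Y)=f(X)$. Define

$$\mathcal H_j:=\text{the entropy of }f(X)\text{ given }E,\qquad \pi_j(\epsilon):=\mathbb P(\|X-Y\|_2>\epsilon),$$

and put $\mathcal H_0=0$. The following lemma says that if labels locate points of a $j$-dimensional subspace to within $\epsilon$, then its last dimension alone costs $\log(1/\epsilon)$ bits.

**Lemma II.1.** *Let $d=1$ and $j\ge1$, or let $d=2$ and $j\ge3$. For every $\epsilon>0$,*

$$\mathcal H_j-\mathcal H_{j-d}\ge d\,(1-\pi_j(\epsilon))\log(1/\epsilon)-C.$$

*Proof:* Fix $E$, and suppose first that $j>d$. Generate $X$ by choosing a uniform subspace $F\subset E$ of codimension $d$ and drawing $X$ from $\mu_F$. Then $X$ has law $\mu_E$. Draw $Y$ as above, using only $f(X)$. The difference $\mathcal H_j-\mathcal H_{j-d}$ is the average over $E$ of the mutual information $I(F;f(X))$, which is at least $I(F;Y)$.

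Put $t=\sqrt j\operatorname{dist}(Y,F)$ and

$$\psi=1+\epsilon(\epsilon^2+t^2)^{-(d+1)/2}.$$

The Donsker–Varadhan inequality gives

$$I(F;Y)\ge\mathbb E\log\psi-\log\mathbb E_0\psi,$$

where under $\mathbb E_0$ the variables $F$ and $Y$ are independent with the same marginals.

If $\omega$ is uniform on the sphere of $E$ and $P$ is an orthogonal projection of rank $d$, then $\mathbb P(\sqrt j\|P\omega\|_2\le s)\le s^d$. Hence $\mathbb P_0(t\le s)\le(2s)^d$. Summing over the ranges $t\le\epsilon$ and $2^i\epsilon<t\le2^{i+1}\epsilon$, $i\ge0$, gives $\mathbb E_0\psi\le C$.

Under the joint law, given $X$ and $Y$, the orthogonal complement of $F$ in $E$ is a uniform $d$-dimensional subspace of $E\cap X^\perp$. Therefore

$$\mathbb E[t^2\mid X,Y]\le\frac{jd}{j-1}\|X-Y\|_2^2\le3\|X-Y\|_2^2.$$

When $\|X-Y\|_2\le\epsilon$, Jensen's inequality now gives

$$\mathbb E[\log\psi\mid X,Y]\ge\log\epsilon-\tfrac{d+1}2\log(4\epsilon^2)=d\log(1/\epsilon)-d-1.$$

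Otherwise we use $\log\psi\ge0$. Averaging over $E$ proves the claim.

For $j=d=1$, replace $F$ by $X$ and take $t=\|X-Y\|_2$. We still have $\mathbb P_0(t\le s)\le2s$, and the same argument applies. ■

We can now state (1) precisely.

**Theorem II.2.** *Let $Q$ be any $R$-bit quantizer, let $K\le N$, and let $\epsilon_1,\dots,\epsilon_K\in(0,1]$. Then*

$$\sum_{k=1}^K\mathbb P(\Delta_k\le\epsilon_k)\log\frac1{\epsilon_k}\le R+CK.$$

*Proof:* Let $\Phi_K$ consist of the first $K$ columns of $\Phi$. For fixed $\Phi$, apply Lemma II.1 with $d=1$ to $f(z)=Q(\Phi_Kz)$ on $\mathbb R^K$. Since $\mathcal H_K\le R$, summation gives

$$\sum_{k\le K}(1-\pi_k(\epsilon_k))\log(1/\epsilon_k)\le R+CK.$$

If the columns of $U$ form an orthonormal basis of the random $k$-dimensional subspace $E$, then $\Phi_KU$ has the law of the first $k$ columns of $\Phi$. Hence $\mathbb E_\Phi\,\pi_k(\epsilon_k)\le\mathbb P(\Delta_k>\epsilon_k)$. Average over $\Phi$. ■

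**Remark II.3.** At level $k$ the proof uses only vectors supported on the first $k$ coordinates. The inequality therefore holds even with a support oracle. It can be read as a nonlinear form of the Gerzon–Craven principle [8], by which a noise-shaping filter pays for attenuation in one frequency band with amplification in another.

## III. The Cost of an Unknown Support

Two supports of size $k$ with one common index span a space of dimension $2k-1$. A linear map that separates sparse vectors is injective on this span. A general quantizer need not behave this way, since it only has to be accurate on a null subset of the span. We show that it must nevertheless be accurate at most points of the span.

The proof is a second moment argument, related to the energy method for projections and intersections of sets [14]. The energy integral diverges logarithmically in exactly this dimension, and the finite number of labels cuts it off.

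**Proposition III.1.** *Let $n=2k-1$ and $m\ge2k$, and let $f$ be a Borel map on $\mathbb R^m$ with at most $2^R$ labels. Let $\phi_1,\dots,\phi_n$ be independent standard Gaussian vectors, and put*

$$A=\operatorname{span}(\phi_1,\dots,\phi_k),\qquad B=\operatorname{span}(\phi_k,\dots,\phi_n).$$

*Then, with probability at least $c^k\pi_n(\epsilon)^2/(m^2R)$, there are $x\in A$ and $y\in B$ of norm at most 1 with $f(x)=f(y)$ and $\|x-y\|_2>\epsilon$.*

*Proof:* The case $k=1$ follows from the definition of $\pi_1$, so let $k\ge2$. The space $E=A+B$ is a uniform $n$-dimensional subspace. Given $E$, the law of $(A,B)$ is invariant under the orthogonal group of $E$. Put $\nu(q)=\mu_E(f=q)$ and

$$\kappa(x,y)=\sum_{q:\,\nu(q)>0}\frac{\mathbf 1\{f(x)=f(y)=q\}}{\nu(q)}.$$

This is the density of the pair $(X,Y)$ of Section II with respect to $\mu_E\otimes\mu_E$. Let

$$Z=\iint\kappa\,d\mu_A\,d\mu_B,$$

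and let $Z_\epsilon$ be the same integral restricted to $\|x-y\|_2>\epsilon$. We will prove

$$\mathbb EZ_\epsilon\ge c^k\pi_n(\epsilon),\qquad \mathbb EZ^2\le Ckm^2R. \tag{2}$$

The proposition then follows from $\mathbb P(Z_\epsilon>0)\ge(\mathbb EZ_\epsilon)^2/\mathbb EZ^2$.

Recall that the angle between a fixed direction and a uniform direction in $\mathbb R^j$, $j\ge2$, has density $g_j(t)=c_j\sin^{j-2}t$ on $[0,\pi]$, where $1/\pi\le c_j\le\sqrt j$.

*Step 1: the first moment.* Fix $A,B$ and a unit vector $w\in A\cap B$. Draw $x$ from $\mu_A$ and $y$ from $\mu_B$. Their angles $\alpha,\beta$ with $w$ are independent with density $g_k$. Fix $x$ and the direction of the component of $y$ orthogonal to $w$. The angle $T$ between $x$ and $y$ is then a 1-Lipschitz function of $\beta$, with

$$T(0)=\alpha,\qquad T(\pi)=\pi-\alpha,\qquad |T(\beta)-\beta|\le\alpha.$$

So each $t\in[2\alpha,\pi/2]$ is attained at some $\beta\in[t/2,3t/2]$, and there $\sin\beta\ge t/3$. By the change of variables formula for Lipschitz maps, the conditional law of $T$ dominates $\pi^{-1}(t/3)^{k-2}\,dt$ on $[2\alpha,\pi/2]$.

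Also $\mathbb P(\alpha\le t/2)\ge c^kt^{k-1}$. Integrating over $\alpha$ and using $2k-3=n-2$, we see that the law of $T$ dominates $c^kg_n(t)\,dt$ on $[0,\pi/2]$. The symmetry $y\mapsto-y$ extends this to $[0,\pi]$.

Given $E$, the law of $(x,y)$ is orthogonally invariant, and the two radii are independent of the directions. It therefore dominates $c^k\mu_E\otimes\mu_E$. This proves the first bound in (2).

*Step 2: the second moment for independent subspaces.* Fix $E$. Let $\mathbb E'$ refer to the model in which $A,B$ are independent uniform $k$-dimensional subspaces of $E$. Draw $x,x'$ independently from $\mu_A$, and let $J(q,q')=\mathbb P'(f(x)=q,\ f(x')=q')$. By independence of $A$ and $B$,

$$\mathbb E'Z^2=\sum_{q,q'}\frac{J(q,q')^2}{\nu(q)\nu(q')}.$$

Let $t$ be the angle between $x$ and $x'$. Write $J=J_0+J_1$, where $J_0$ is the contribution of the event $\sin t\le2^{-R}$. This event has probability $\eta\le\pi\sqrt k\,2^{-R}$, and it is independent of each of $x,x'$ separately. Hence $J_0(q,q')\le\eta\min(\nu(q),\nu(q'))$, and

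$$\sum_{q,q'}\frac{J_0(q,q')^2}{\nu(q)\nu(q')}\le4^R\eta^2\le\pi^2k.$$

The pair $(x,x')$ has density $g_k(t)/g_n(t)$ with respect to $\mu_E\otimes\mu_E$. Applying Cauchy–Schwarz on each set $\{f=q\}\times\{f=q'\}$ gives

$$\sum_{q,q'}\frac{J_1(q,q')^2}{\nu(q)\nu(q')}\le\int_{\sin t>2^{-R}}\frac{g_k(t)^2}{g_n(t)}\,dt=\frac{c_k^2}{c_n}\int_{\sin t>2^{-R}}\frac{dt}{\sin t}\le CkR.$$

Thus $\mathbb E'Z^2\le CkR$.

*Step 3: comparison of the two models.* In the Gaussian model, $A$ and $B$ are nearly orthogonal apart from their common line, so their law is far from that of Step 2. However, the second moment involves only four points. It is the expectation of $\kappa(x,y)\kappa(x',y')$, with $x,x'$ drawn from $\mu_A$ and $y,y'$ drawn from $\mu_B$. Given $E$, the law of these points is orthogonally invariant in both models. It suffices to compare the laws of their Gram matrices.

In either model $A\cap B$ is a line, spanned by a unit vector $w$. Let $A',B'$ be the orthogonal complements of $w$ in $A,B$, and put $p=\min(2,k-1)$. Let $U,V$ be uniform orthonormal $p$-frames in $A',B'$. We can generate $x,x'$ as combinations of $w$ and $U$, and $y,y'$ as combinations of $w$ and $V$. The coefficients are independent of $(w,U,V)$, and their law depends only on $k$. So it is enough to compare the laws of the $p\times p$ matrix $\Gamma=U^TV$.

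In the Gaussian model, $U,V$ are independent uniform frames in $w^\perp\cong\mathbb R^{m-1}$. By rotation invariance, $\Gamma$ is independent of $E$.

In the model of Step 2, we use the fact that the law of $\Gamma$ depends only on the principal angles between $A'$ and $B'$. These two spaces have half the dimension of $E\cap w^\perp$. By the CS decomposition, their complements in $E\cap w^\perp$ have the same principal angles. The complements are $E\cap A^\perp$ and $E\cap B^\perp$, which are independent and uniform in $E$. So $\Gamma$ has the law obtained from two independent uniform frames in $\mathbb R^n$.

For independent uniform $p$-frames in $\mathbb R^j$, $j\ge2p+1$, the density of $\Gamma$ is

$$a_j\det(I-\Gamma^T\Gamma)^{(j-2p-1)/2}$$

on the operator norm unit ball [7, Chapter 7]. The power of the determinant is at most 1, so $a_n\ge c$. It is at least $1/2$ when $\|\Gamma\|_F^2\le1/j$, so $a_{m-1}\le Cm^{p^2/2}\le Cm^2$. Since $m-1\ge n\ge2p+1$, the Gaussian model's density is at most $Cm^2$ times that of Step 2. Hence $\mathbb E[Z^2\mid E]\le Cm^2\,\mathbb E'Z^2$, which completes (2). ■

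A matrix with many columns gives many independent chances for the event in Proposition III.1. This leads to the sharp form of (1).

**Theorem III.2.** *Let $Q$ be any $R$-bit quantizer and let $m\ge32\log N$. Suppose that $\epsilon_k\in(0,1]$ and $\mathbb P(\Delta_k\le\epsilon_k)\ge1/2$ for $k=1,\dots,K$. Then, with $\delta=C^Km\sqrt{R/N}$,*

$$(1-\delta)\left(\log\frac1{\epsilon_1}+2\sum_{k=2}^K\log\frac1{\epsilon_k}\right)\le R+CK.$$

*Proof:* We may assume $\delta<1$. Taking $C\ge2$, this gives $2K\le\log N\le m/32$.

Fix $k\le K$ and put $n=2k-1$. Call a set of $n$ columns bad if it supports two $k$-sparse vectors of the unit ball that have the same label and are more than $\epsilon_k$ apart. Let $P_0$ be the probability that a given set is bad. Disjoint sets of columns are independent, so $(1-P_0)^{\lfloor N/n\rfloor}\ge1/2$. Thus $P_0\le2n/N$.

With probability at least $1-2e^{-m/32}\ge1-2/N$, the singular values of an $m\times n$ Gaussian matrix lie in $[\sqrt m/2,3\sqrt m/2]$ [6, Theorem II.13]. Apply Proposition III.1 with $f(z)=Q(\sqrt m\,z/2)$ and $\epsilon=3\epsilon_k$. When its event and the singular value bounds both hold, the set of columns is bad. Therefore

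$$\frac{c^k\pi_{2k-1}(3\epsilon_k)^2}{m^2R}\le\frac{2n+2}N,$$

and so $\pi_{2k-1}(3\epsilon_k)\le\delta$. Finally,

$$R\ge\mathcal H_{2K-1}=\mathcal H_1+\sum_{k=2}^K(\mathcal H_{2k-1}-\mathcal H_{2k-3}).$$

Apply Lemma II.1 with $d=1$ to the first term and with $d=2$ to the others. ■

## IV. The Attainable Exponents

Let $R\to\infty$ through the integers, with $m$ and $N$ depending on $R$ so that

$$m^2R=o(N),\qquad \log N=o(\min(m,R)). \tag{3}$$

For example, one may take one bit per measurement and $N=m^4$. We call a sequence $\gamma_1\ge\gamma_2\ge\dots\ge0$ *attainable* if there are $R$-bit quantizers, one for each $R$, such that for every $k$ and every $\eta>0$,

$$\mathbb P\big(\Delta_k\le2^{-(\gamma_k-\eta)R}\big)\to1.$$

Monotonicity is no restriction, since $\Delta_k$ increases with $k$.

We will use the following bound for an $\ell\times s$ standard Gaussian matrix $G$ with $\ell\ge s$. It is [11, Proposition A.3] for $s\ge2$, and it is elementary for $\ell=s=1$:

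$$\mathbb P(\sigma_{\min}(G)\le t)\le\left(\frac{e\sqrt\ell\,t}{\ell-s+1}\right)^{\ell-s+1}. \tag{4}$$

**Theorem IV.1.** *Under (3), the sequence $(\gamma_k)$ is attainable if and only if*

$$\gamma_1+2\sum_{k=2}^\infty\gamma_k\le1. \tag{5}$$

*Proof:* For necessity, fix $K$ and $\eta$, and apply Theorem III.2 with $\epsilon_k=\min(1,2^{-(\gamma_k-\eta)R})$. By (3), $\delta\to0$. Divide by $R$, and let $R\to\infty$, then $\eta\to0$, then $K\to\infty$.

For sufficiency, put $p_1=\gamma_1$ and $p_{2k-2}=p_{2k-1}=\gamma_k$ for $k\ge2$. This sequence is non-increasing and has sum at most 1. Choose $J\to\infty$ so slowly that $J\le m$ and $J^2\log N=o(R)$. Put

$$R'=R-J\log(10R)-J^2\log N=(1-o(1))R.$$

We record the first $J$ measurements in floating point, with mantissas of unequal length. For the $j$-th measurement, divide each interval $\pm(2^i,2^{i+1}]$, $-R\le i<R$, into $\lceil N^J2^{p_jR'}\rceil$ equal cells. Add the cells $\{|t|\le2^{-R}\}$ and $\{|t|>2^R\}$. This gives at most $10RN^J2^{p_jR'}$ cells, so the quantizer uses at most $R$ bits in total.

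Fix $k$. With probability tending to 1, the first $J$ rows of $\Phi$ have norm at most $N\le2^R$. By (4) and a union bound, we may also assume that for $s\in\{2k-1,2k\}$, every $s\times s$ submatrix of the first $s$ rows has smallest singular value at least $N^{-s-1}$.

Let $x,x'$ be $k$-sparse vectors in the unit ball with the same label. If $x-x'$ is $s$-sparse, then the first $s$ measurements give

$$\|x-x'\|_2\le\sqrt s\,N^{s+1}\left(N^{1-J}2^{-p_sR'}\|x\|_2+2^{1-R}\right).$$

If the supports intersect, take $s=2k-1$. The bound is then at most $2^{-\gamma_kR+o(R)}$.

If the supports are disjoint, take $s=2k$ and use $\|x\|_2\le\|x-x'\|_2$. For large $R$ the first term can be absorbed into the left side, which leaves $\|x-x'\|_2\le2^{-R+o(R)}$. ■

**Remark IV.2.** Since $\gamma_1\ge\dots\ge\gamma_k$, the best exponent at a known sparsity $k$ is $1/(2k-1)$. A quantizer that attains it has no better exponent on sparser signals, and has exponent zero at sparsity $k+1$. Dither independent of $\Phi$ does not enlarge the region (5), as one sees by conditioning on it.

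## V. Near-Exponential Accuracy with One Modulator

The quantizer of Section IV resolves a few measurements very finely and depends on $R$. We now give a scheme of $\Sigma\Delta$ type, with one comparator and a time-invariant feedback filter. As in [4, Section V], we assume a bound $\|y\|_\infty\le M$ on the measurements $y=\Phi x$.

Let $\Theta\le1/4$ be a small absolute constant, and let $\theta_1\ge\theta_2\ge\dots\ge0$ satisfy $\sum_j\theta_j\le\Theta$. With $b_j=e^{-\theta_j}$, define on the unit disc

$$G_0(z)=\frac{1-z}{1-(1-\Theta)z},\qquad G_j(z)=\frac{1-z/b_j}{1-b_j^2z},$$

$$h(z)=\sum_{n\ge0}h_nz^n=(1-z)\,G_0(z)\prod_{j\ge1}G_j(z). \tag{6}$$

Each $G_j$ attenuates the frequencies below $\theta_j$, as a difference operator would. It also has a zero inside the disc, as the beta encoders of [5] do. Summability of the $\theta_j$ is the Blaschke condition on these zeros, and it plays the role of (1). Obtaining nearly exponential decay from a product with summable parameters is a classical device [13].

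On the unit circle, with $s=|1-z|>0$, we have $|1-az|^2=(1-a)^2+as^2$ for $a>0$. It follows that

$$|G_j(z)|^2=e^{3\theta_j}\,\frac{4\sinh^2(\theta_j/2)+s^2}{4\sinh^2\theta_j+s^2}. \tag{7}$$

The fraction is at most 1, and it is at most $2/5$ when $s\le\theta_j$. In particular, every subproduct of $\prod_{j\ge1}G_j$ is bounded by $e^{3\Theta/2}\le2$ in the disc.

**Lemma V.1.** *If $\Theta$ is small enough, then $h_0=1$ and $\sum_{n\ge1}|h_n|\le3/2$.*

*Proof:* First let $G$ be a finite product $G_1\cdots G_J$. We have

$$G_j-1=\frac{(b_j^2-b_j^{-1})z}{1-b_j^2z},\qquad G_j'=\frac{b_j^2-b_j^{-1}}{(1-b_j^2z)^2}.$$

So on the circle $|G-1|\le C\min(1,\Theta/s)$ and $|G'|\le C\Theta/s^2$. Also

$$|G_0|\le\frac{Cs}{s+\Theta},\qquad|G_0-1|\le\frac{C\Theta}{s+\Theta},\qquad|G_0'|\le\frac{C\Theta}{(s+\Theta)^2}.$$

The function $U=(1-z)(G_0G-1)$ therefore satisfies $U(0)=0$, and $|U'|\le C\Theta/(s+\Theta)$ on the circle. By Cauchy–Schwarz and Parseval, its Taylor coefficients obey

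$$\sum_n|U_n|\le C\Big(\sum_nn^2|U_n|^2\Big)^{1/2}\le C\sqrt\Theta\le\tfrac12.$$

Since $(1-z)G_0G=1-z+U$, the claim holds for finite products. The infinite product converges locally uniformly in the disc, so Fatou's lemma gives the general case. ■

We quantize by the greedy rule of [9], with alphabet $\mathcal A=\{\pm2M\}$ and $\operatorname{sign}(0)=1$:

$$v_i=y_i-\sum_{n=1}^{i-1}h_nu_{i-n},\qquad q_i=2M\operatorname{sign}(v_i),\qquad u_i=v_i-q_i. \tag{8}$$

Lemma V.1 and induction give $|v_i|\le4M$ and $|u_i|\le2M$.

For a bounded analytic function $g$ on the disc, let $T(g)$ be the $m\times m$ lower triangular Toeplitz matrix of its Taylor coefficients. Then $T(g_1g_2)=T(g_1)T(g_2)$ and $\|T(g)\|_2\le\sup|g|$. With $H=T(h)$, the recursion reads $y-q=Hu$. We decode as in [4], with $H$ in place of the $r$-th order difference matrix:

$$\hat x:=\operatorname*{Argmin}_{\|H^{-1}(\Phi z-q)\|_2\le2M\sqrt m}\|z\|_0. \tag{9}$$

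Neither (8) nor (9) involves $k$. Write $\sigma_{(\ell)}$ for the $\ell$-th smallest singular value.

**Lemma V.2.** *If $\ell,r\ge1$ are integers with $m\,\theta_{\min(\ell,r)}\ge8(\ell+r)$, then $\sigma_{(\ell)}(H)\le C(2/3)^r$.*

*Proof:* It suffices to prove the bound for $T(g)$, for some factor $g$ of $h$ such that $h/g$ is analytic and bounded by $C$.

*Case $r\le\ell$.* Take $g=G_1\cdots G_r=P/S$, where $P,S$ are polynomials of degree $r$ and $S(0)=1$. Consider the real $m$-periodic sequences $w$ whose discrete Fourier transform is supported on frequencies in $[-\theta_r,\theta_r]$, and which satisfy $w_0=\dots=w_{1-r}=0$. They form a space of dimension at least $m\theta_r/\pi-1-r\ge\ell$.

On such vectors $(w_1,\dots,w_m)$, the matrices $T(P)$ and $T(S)$ act as cyclic convolutions. By Parseval and (7),

$$\|T(P)w\|_2\le2(2/3)^r\|T(S)w\|_2.$$

Since $T(S)$ is invertible and $T(P)=T(g)T(S)$, the claim follows.

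*Case $\ell<r$.* Let $B_j=\prod_{i\le j}(b_i-z)/(1-b_iz)$, with $B_0=1$, and take $g=B_\ell$. It has modulus 1 on the circle, so $|h/g|\le C$. The Takenaka–Malmquist functions

$$\xi_j(z)=B_{j-1}(z)\frac{\sqrt{1-b_j^2}}{1-b_jz},\qquad1\le j\le\ell,$$

are orthonormal in the Hardy space of the disc and orthogonal to all multiples of $g$. Both facts hold because $1/(1-b_jz)$ is the reproducing kernel at $b_j$.

Put $\varrho=e^{\theta_\ell/2}$, so that $\varrho\le b_i^{-1/2}$ for $i\le\ell$. On $|z|=\varrho$,

$$\left|\frac{b_i-z}{1-b_iz}\right|\le\frac{\varrho-b_i}{1-b_i\varrho}\le b_i^{-1/2}+1+b_i^{1/2}\le4.$$

Hence $\xi_j(\varrho z)$ has Hardy norm at most $\sqrt2\cdot4^{j-1}$.

Let $\xi$ be a unit vector in the real span of the $\xi_j$. Then $\xi(\varrho z)$ has Hardy norm at most $4^\ell$. Split the coefficients of $\xi$ into the first $m$, denoted $v$, and the tail $v'$. We get

$$\|v'\|_2\le4^\ell\varrho^{-m}\le e^{-4r},\qquad\|v\|_2\ge\tfrac12.$$

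For a polynomial $u$ of degree less than $m$, orthogonality gives $\langle v,T(g)u\rangle=-\langle v',gu\rangle$. Thus $\|T(g)^Tv\|_2\le\|v'\|_2\le2e^{-4r}\|v\|_2$. The multiples of these vectors $v$ form an $\ell$-dimensional space, and the claim follows. ■

**Theorem V.3.** *With probability at least $1-1/N$, the following holds for all integers $1\le k\le N/2$ and $r\ge1$ with*

$$m\,\theta_{\min(4k,r)}\ge8(4k+r). \tag{10}$$

*For every $x\in\Sigma_k^N$ with $\|\Phi x\|_\infty\le M$, the scheme (8), (9) satisfies*

$$\|\hat x-x\|_2\le CM\,\frac Nk\sqrt{\frac mk}\left(\frac23\right)^r.$$

*Proof:* As in [16], we project onto singular vectors of the noise-shaping matrix. For $k\le\min(m/4,N/2)$, let the rows of $W_k$ be orthonormal left singular vectors of $H$ for its $4k$ smallest singular values. Then $W_k\Phi$ is a $4k\times N$ standard Gaussian matrix. By (4), the probability that some $2k$ of its columns have smallest singular value below $k^{3/2}/(e^2N)$ is at most

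$$\left(\frac{eN}{2k}\right)^{2k}\left(\frac k{eN}\right)^{2k+1}=\frac{k4^{-k}}{eN}.$$

The sum over $k$ is less than $1/N$. Exclude these events.

We finish as in [4, Proposition II.2]. The vector $x$ is feasible in (9), so $\hat x-x$ is $2k$-sparse and $\|H^{-1}\Phi(\hat x-x)\|_2\le4M\sqrt m$. Therefore

$$\frac{k^{3/2}}{e^2N}\|\hat x-x\|_2\le\|W_k\Phi(\hat x-x)\|_2\le4M\sqrt m\,\sigma_{(4k)}(H).$$

Apply Lemma V.2. ■

**Corollary V.4.** *Fix $\beta>1$. There are one filter (6) and constants $C_\beta,c_\beta>0$, all depending only on $\beta$, with the following property. For all $m,N$, with probability at least $1-1/N$,*

$$\|\hat x-x\|_2\le C_\beta M\,\frac Nk\exp\left(-\frac{c_\beta\,\lambda}{\log^\beta(1+\min(k,\lambda))}\right),\qquad\lambda=\frac mk,$$

*for all $k\le N/2$ with $\lambda\ge C_\beta$ and all $x\in\Sigma_k^N$ with $\|\Phi x\|_\infty\le M$.*

*Proof:* Take $\theta_j=a/(j\log^\beta(j+1))$, with $a$ chosen so that the sum is $\Theta$. Put $\Lambda=\log^\beta(1+\min(k,\lambda))$ and $r=\lfloor a\lambda/(64\cdot3^\beta\Lambda)\rfloor$. For large $\lambda$ we have $1\le r\le\lambda$.

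With $j=\min(4k,r)$, we have $(4k+r)j\le8kr$ and $\log^\beta(j+1)\le3^\beta\Lambda$. So (10) holds. The factor $\sqrt\lambda$ in Theorem V.3 is absorbed by decreasing $c_\beta$. ■

**Remark V.5.** The condition $\beta>1$ is sharp among all quantizers. Take $N=m^4$. Then $M=2\sqrt N$ covers the whole unit ball with high probability, so the prefactor in Corollary V.4 is polynomial in $m$. Suppose that a quantizer satisfied the bound with $\beta=1$, or even with the larger denominator $\log(1+\lambda)$, with probability at least $1/2$. Theorem II.2 with $K=\lfloor m/\log^2m\rfloor$ would give

$$R\ge c\sum_{k\le K}\frac{m/k}{\log(1+m/k)}-CK\log m\ge c\,m\log\log m$$

for large $m$, with constants depending on those in the assumed bound. A fixed alphabet provides only $O(m)$ bits.

**Remark V.6.** These modulators also realize every error profile allowed by (1), up to the prefactor of Theorem V.3 and a constant in the exponent. Let $r_1\ge\dots\ge r_K\ge1$ be integers with $K\le N/2$ and $\sum_kr_k\le\Theta m/128$. Put $r_k=0$ for $k>K$, and

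$$\theta_j=\frac{16}m\left(r_{\lceil j/4\rceil}+4\,\#\{k:r_k\ge j\}\right).$$

Then $\sum_j\theta_j\le\Theta$, and $m\,\theta_{\min(4k,r_k)}\ge16\max(4k,r_k)$. So Theorem V.3 applies with $r=r_k$ for all $k\le K$ at once.

## VI. Algorithms

Problem (9) is non-convex, and we do not give an efficient method for solving it. The same bit stream can be decoded by convex programming, at the cost of a logarithm in the exponent.

Replace $\|z\|_0$ by $\|z\|_1$ in (9), and let $\ell=\lceil Ck\log(eN/k)\rceil$. Let $W$ consist of left singular vectors of $H$ for its $\ell$ smallest singular values. With probability at least $1-2e^{-c\ell}$, the Gaussian matrix $W\Phi/\sqrt\ell$ has restricted isometry constant $\delta_{2k}<1/9$. For $k$-sparse $x$ and $\|\hat x\|_1\le\|x\|_1$, this implies $\|\hat x-x\|_2\le C\|W\Phi(\hat x-x)\|_2/\sqrt\ell$ [16, Proposition 7]. Hence

$$\|\hat x-x\|_2\le CM\sqrt{m/\ell}\,(2/3)^r$$

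under the condition of Lemma V.2. For the filter of Corollary V.4 and large $\lambda'=m/\ell$, this is at most $C_\beta M\exp(-c_\beta\lambda'/\log^\beta\lambda')$. Again neither the quantizer nor the decoder uses $k$.

Our results have three main limitations. The lower bounds use the rotation invariance of Gaussian measurements. Theorem II.2 holds for all $K$, but the sharp factor 2 of Theorem III.2 is proved only for $K$ up to a multiple of $\log(N/(m^2R))$. Finally, the filter (6) has infinite memory, and we have not studied its sensitivity to imperfect arithmetic.
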